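\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\G}{\mathcal G}

\title{Directed acyclic graph autoregressions with exact neighbor correlation on all planar maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Priors for regional random effects are easiest to interpret when all regions have the same variance and a single parameter $\rho$ is the correlation between neighbors. The directed acyclic graph autoregressive (DAGAR) model combines this property with a sparse Cholesky factor, but the property has been proved only for trees and rectangular grids. We construct a directed autoregression that has it on every planar graph, for every $0\le\rho<1$, with an absolute bound on the number of parents per region. The correlation at graph distance $d$ lies between $\rho^d$ and $\rho^{\max(1,cd)}$, where $c>0$ is absolute. The result extends to graphs excluding a fixed minor and to lattices of any fixed dimension. A change of model is necessary: the original DAGAR weights can keep all variances equal only on bipartite graphs, and on a triangular lattice their variances can grow exponentially. We also determine exactly the graphs on which the original weights have the property under every breadth-first ordering.

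\medskip
\noindent\textbf{Keywords:} Areal data, Assouad--Nagata dimension, Directed acyclic graphs, Sparse Cholesky factors, Spatial autoregression
\end{abstract}

\section{Introduction}

Disease counts and other areal data are commonly analyzed with one Gaussian random effect for each of $k$ regions. Dependence among the effects $w_1,\ldots,w_k$ is derived from the adjacency graph of the map, in which $i\sim j$ if regions $i$ and $j$ have a common border. Conditional autoregressions \citep{besag} give sparse precision matrices, but their variances change from region to region and their dependence parameter is not a correlation \citep{wall}.

\citet{dagar} addressed this with the DAGAR model, which regresses each $w_i$ on its earlier neighbors in an ordering. Their central theoretical results, Theorems 2 and 3 of that paper, give
\begin{equation}\label{eq:cal}
\var(w_i)=1\ \text{ for all } i,\qquad \cov(w_i,w_j)=\rho\ \text{ for all } i\sim j,
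\end{equation}
when the graph is a suitably traversed tree or a rectangular grid ordered along its diagonals. On a tree the covariance is $\rho^{d_{ij}}$, where $d_{ij}$ is the graph distance. We call a family of models \emph{calibrated} if it satisfies \eqref{eq:cal} for every $0\le\rho<1$. For irregular graphs, which are the ones met in disease mapping, that paper gives only numerical evidence of approximate calibration.

Other approaches achieve parts of this goal. Covariance selection \citep{dempster,bk} yields a calibrated Markov random field on any graph, studied by \citet{cs}. This field is defined implicitly by an optimization problem. Even once it is known, the standard bounds for factoring its precision matrix on a planar graph are $O(k\log k)$ nonzero entries and $O(k^{3/2})$ operations \citep{lrt}. The directed completion algorithm of \citet{br} keeps the Cholesky factor sparse, but a completion need not exist. \citet{ch} obtain constant variances from a dense covariance model, and \citet{homcar} obtain approximately constant variances from a sparse intrinsic one. Neither fixes the neighbor correlations. Finally, embeddings of planar metrics \citep{lmn,openai} give correlation matrices that decay exponentially in graph distance, but provide neither \eqref{eq:cal} nor sparsity.

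We show that calibration, sparsity and exponential decay can hold together on every planar graph. The model is a Gaussian autoregression on a directed acyclic graph (DAG) whose vertices are the regions themselves. Each region has a bounded number of parents, all variances are one, and
\[
\rho^{d_{ij}}\le \cov(w_i,w_j)\le\rho^{\max(1,\,c\,d_{ij})}\qquad(i\ne j).
\]
Neither $c$ nor the bound on the number of parents depends on the graph or on $\rho$. For $d_{ij}=1$ the two sides agree, which gives \eqref{eq:cal}. The upper bound rules out non-spatial solutions such as giving every pair of regions correlation $\rho$. To our knowledge, no earlier model has these three properties on general maps.

We also find how far the original DAGAR weights can go. They are never calibrated on a graph with an odd cycle. They are calibrated under every breadth-first ordering exactly on the graphs known as semiframes, a class that contains trees, grids and many irregular graphs. All the lemmas and theorems are proved in the Appendix.

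\section{Model}

\subsection{Directed autoregressions}

Let $\G=(V,E)$ be a connected graph with $k\ge2$ vertices. Given an ordering of $V$ and sets $N(i)$ of earlier vertices, called the parents of $i$, a \emph{directed autoregression} is a model
\[
w_i=\sum_{j\in N(i)}b_{ij}w_j+\epsilon_i ,
\]
with independent centered Gaussian errors of positive variance. Its precision matrix is $(I-B)^TF(I-B)$, where $B=(b_{ij})$ is strictly triangular and $F$ is diagonal. If the sets $N(i)$ have bounded size, its density can be evaluated in $O(k)$ operations.

In the DAGAR model, $N(i)$ is the set of earlier neighbors of $i$. Writing $n_i=|N(i)|$ and $u=\rho^2$, its coefficients are
\begin{equation}\label{eq:dagar}
b_{ij}=b_i=\frac{\rho}{1+(n_i-1)u},\qquad \var(\epsilon_i)=\frac{1-u}{1+(n_i-1)u}.
\end{equation}
Our first result shows that no ordering makes these coefficients calibrated on a map with three mutually adjacent regions.

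\begin{theorem}\label{th:fail}
(a) If, under some ordering, the model \eqref{eq:dagar} has unit variances for all $0\le\rho<1$, then $\G$ is bipartite.

(b) Let $\G$ be the triangular lattice on $\{0,\ldots,n\}^2$, with edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$, ordered by the sum of the coordinates. Then
\[
\var(w_{(n,n)})\ge\frac{1-\rho^2}{(1+2\rho^2)(n+1)^2}\left(\frac{3\rho}{1+2\rho^2}\right)^{2n},
\]
which grows exponentially in $n$ for every $1/2<\rho<1$.
\end{theorem}

Changing the coefficients alone is not enough either. Consider a calibrated autoregression on a cycle in which all parents are neighbors, and let $j,l$ be the neighbors of the last vertex. Either $j$ and $l$ have no common ancestor, or the remaining path between them is a Markov chain. Thus $\cov(w_j,w_l)$ is $0$ or $\rho^{k-2}$. Positive definiteness on these three vertices requires $2\rho^2<1+\rho^{k-2}$, which is false near $\rho=1$ when $k\ge7$. Some parents must therefore be non-neighbors.

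\subsection{Multiscale directed autoregressive models}\label{sec:model}

We make two assumptions on the graph, with constants $a>0$ and integers $q,p\ge1$.
\begin{itemize}
\item[(G1)] For every $s>0$, $V$ has a cover by sets of diameter at most $as$ such that each closed ball of radius $s$ meets at most $q$ of the sets. Distances are measured in $\G$.
\item[(G2)] $V$ has an ordering in which each vertex has at most $p$ earlier neighbors.
\end{itemize}
Condition (G1) says that the Assouad--Nagata dimension is at most $q-1$, with constant $a$. Every planar graph satisfies it with $q=3$ and an absolute constant $a$ \citep[Theorem 2]{jl}. Planar graphs satisfy (G2) with $p=5$ by Euler's formula. For graphs excluding a fixed minor, (G1) holds with $q=3$ and $a$ depending only on the minor \citep{liu,distel}, and (G2) holds with $p$ depending only on the minor \citep{mader}. Boxes in a lattice of fixed dimension, with or without diagonal edges, satisfy both conditions, as is seen by covering them with cubes.

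The model has two components. A slowly varying field, interpolated from knots, carries the long-range dependence. A weakly correlated field then supplies the exact amount of covariance still missing on each edge. The use of knots at several resolutions follows \citet{pp} and \citet{katzfuss}, and the variance-preserving mixture resembles that of \citet{bym2}. The interpolation weights are Lipschitz partitions of unity, as in \citet{ls}, modified to be constant near each knot.

An \emph{$s$-net} is a maximal set of vertices with pairwise distances at least $s$. Every vertex is at distance less than $s$ from such a set. Put
\[
M=q+1,\qquad R=a+2,\qquad L=8q+32,\qquad D=L\sqrt M,\qquad K=36R^2D^2 .
\]

\begin{lemma}\label{lem:psi}
Assume (G1). For every $s$-net $H$ there are probability vectors $\psi(i)$ on $H$, $i\in V$, such that:
\begin{itemize}
\item[(P1)] $\psi(i)$ is supported within distance $Rs$ of $i$;
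\item[(P2)] for each $i$, the supports of the $\psi(j)$ with $d_{ij}\le s/8$ contain at most $M$ points in total;
\item[(P3)] $|\psi(i)-\psi(j)|_1\le Ld_{ij}/s$;
\item[(P4)] $\psi(i)$ is the point mass $\delta_h$ if $h\in H$ and $d_{ih}\le s/8$.
\end{itemize}
\end{lemma}

Fix $0<\rho<1$ and a spacing $s>0$. For $t\ge1$ let $s_t=sK^{t-1}$ and $\lambda_t=\rho^{s_t/s}$. Let $T$ be the first index for which $s_T$ exceeds the diameter of $\G$. Take $H_t=\{h_0\}$ for all $t\ge T$, where $h_0$ is any vertex. For $t=T-1,\ldots,1$, extend $H_{t+1}$ to an $s_t$-net $H_t$. The elements of $H_1$ are the \emph{knots}. Let $\psi_t$ be the weights of Lemma \ref{lem:psi} for $H_t$.

Write $\|X\|$ for the standard deviation of $X$, and let the $z_h$ be independent standard normal variables. Starting from $y_{h_0}=z_{h_0}$ and passing from coarse nets to fine ones, define
\begin{equation}\label{eq:knots}
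U_t(i)=\frac{\psi_t(i)\cdot y}{\|\psi_t(i)\cdot y\|},\qquad
y_h=\lambda_tU_{t+1}(h)+\sqrt{1-\lambda_t^2}\,z_h\quad(h\in H_t\setminus H_{t+1}).
\end{equation}
All these variables have variance one. Put $\gamma_{ij}=\cov(U_1(i),U_1(j))$.

\begin{lemma}\label{lem:field}
There is $C\ge1$, depending only on $q$ and $a$, such that for all $s>0$, $0<\rho<1$ and $i\ne j$, with $d=d_{ij}$:
\begin{itemize}
\item[(i)] $\gamma_{ij}\ge\rho^{Cd/s}$;
\item[(ii)] $1-\gamma_{ij}\le Cd^2/s^2$;
\item[(iii)] $\gamma_{ij}\le\rho$ if $i$ and $j$ are knots;
\item[(iv)] $\gamma_{ij}\le\rho^{d/(Cs)}$ if $d\ge Cs$.
\end{itemize}
\end{lemma}

The second component comes from the next lemma. Its two forms use the recursion of \citet{br} and the incomplete Cholesky factorization of \citet{mv}. The lemma shows that neither breaks down for small, comparable targets.

\begin{lemma}\label{lem:res}
Let $V_*\subseteq V$ be ordered as in (G2), and let $N_*(i)$ be the earlier neighbors of $i$ in $V_*$. Let $0<r\le1/(8p)$, and let $r_{ij}\in[r,2r]$ be given for each edge inside $V_*$. There is a centered Gaussian vector $\xi$ on $V_*$ with unit variances, covariance $r_{ij}$ on each such edge, and
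\[
0\le\cov(\xi_i,\xi_j)\le r(5pr)^{d_{ij}-1}\qquad(d_{ij}\ge2).
\]
With independent standard normal $\zeta_i$ and $\beta_{ii}>0$, it can be chosen in either of the forms
\[
\text{(AR)}\ \ \xi_i=\sum_{j\in N_*(i)}\beta_{ij}\xi_j+\beta_{ii}\zeta_i,\qquad
\text{(MA)}\ \ \xi_i=\sum_{j\in N_*(i)}\beta_{ij}\zeta_j+\beta_{ii}\zeta_i .
\]
\end{lemma}

Integrating the knot values out of a mixture of these fields would in general destroy sparsity. We avoid this by making each knot value a multiple of the average of $w$ over a small cluster of regions. Set $m=8p$ and $s=8mC$. If $k<m$, give all pairs correlation $\rho$, and if $\rho=0$, take independent variables. In both cases take unit variances.

Otherwise, let the cluster $V_h$ consist of the knot $h$ and $m-1$ vertices nearest to it. It lies within distance $m-1$ of $h$, so distinct clusters are disjoint and non-adjacent. By (P4), $U_1(i)=y_h$ whenever $i$ belongs to $V_h$ or has a neighbor in it. Let $V_*$ be the set of vertices in no cluster, and put
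\[
\nu^2=\frac{1+(m-1)\rho}{m},\qquad \kappa=\frac\rho\nu,\qquad \sigma^2=1-\kappa^2,\qquad r=\frac{\rho}{1+m\rho}.
\]
Then $\kappa^2+\sigma^2r=\rho$. For an edge inside $V_*$ set
\begin{equation}\label{eq:target}
r_{ij}=\frac{\rho-\kappa^2\gamma_{ij}}{\sigma^2}=r\left(1+\frac{m\rho(1-\gamma_{ij})}{1-\rho}\right).
\end{equation}
For any $i\ne j$, Lemma \ref{lem:field}(i) gives
\begin{equation}\label{eq:near}
1-\gamma_{ij}\le\frac{d_{ij}}{8m}\log\frac1\rho\le\frac{d_{ij}(1-\rho)}{8m\rho}.
\end{equation}
Hence $r_{ij}\in[r,2r]$. Since $r<1/(8p)$, Lemma \ref{lem:res} applies. The \emph{multiscale model} is
\begin{equation}\label{eq:model}
w_i=\begin{cases}
\nu y_h+\sqrt{1-\rho}\,(\eta_i-\bar\eta_h), & i\in V_h,\\[2pt]
\kappa U_1(i)+\sigma\xi_i, & i\in V_* .
\end{cases}
\end{equation}
Here the $\eta_i$ are independent standard normal variables, $\bar\eta_h$ is their mean over $V_h$, and $y,\eta,\xi$ are independent. The mean of $w$ over $V_h$ is exactly $\nu y_h$.

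\subsection{Interpretation of $\rho$}

The following is our main result. The covers, nets, weights $\psi_t$, clusters and index lists do not depend on $\rho$ and are prepared once. The operation counts refer to the work for each new value of $\rho$, and their constants depend only on $q$ and $p$.

\begin{theorem}\label{th:main}
Let $\G$ satisfy (G1) and (G2). There is $c>0$, depending only on $q$, $a$ and $p$, such that the multiscale model has the following properties for every $0\le\rho<1$.
\begin{itemize}
\item[(a)] With either form of $\xi$, all variances equal one and
\begin{equation}\label{eq:main}
\rho^{d_{ij}}\le\cov(w_i,w_j)\le\rho^{\max(1,\,c\,d_{ij})}\qquad(i\ne j).
\end{equation}
In particular, the model is calibrated.
\item[(b)] With form (AR), $w$ is a directed autoregression on a DAG with vertex set $V$. The DAG does not depend on $\rho$, and each vertex has fewer than $8p(q+2)$ parents. The coefficients take $O(k^2)$ operations to compute. If all degrees are at most $p$, a suitable ordering in (G2) reduces this to $O(k)$.
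\item[(c)] With form (MA), computing all coefficients and evaluating the exact density takes $O(k)$ operations, whatever the degrees.
\end{itemize}
\end{theorem}

Taking $q=3$ and $p=5$ gives the result for maps.

\begin{corollary}
Every connected planar graph carries a calibrated directed autoregression with fewer than $200$ parents per vertex that satisfies \eqref{eq:main} with an absolute constant $c>0$.
\end{corollary}

Thus, if the precision matrix is multiplied by $\tau_w$, then $1/\tau_w$ is the variance of every region and $\rho$ is the correlation of every neighboring pair. The parameter $\rho$ also determines the rate of decay at long distances up to a constant factor.

Two features of Theorem \ref{th:main} cannot be removed. First, the identity $\cov(w_i,w_j)=\rho^{d_{ij}}$, valid on trees, is unattainable on general planar graphs. On $K_{2,3}$ it would give the averages over the two sides variances $(1+u)/2$ and $(1+2u)/3$ and covariance $\rho$. This violates the Cauchy--Schwarz inequality for $1/2<u<1$.

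Second, some geometric assumption such as (G1) is needed. Suppose $\G$ is $\Delta$-regular and its adjacency matrix $A$ has second largest eigenvalue at most $\theta\Delta$, with $\theta<1$. Then $A\preceq\theta\Delta I+(1-\theta)\Delta\mathbf 1\mathbf 1^T/k$. A covariance matrix $\Sigma$ satisfying \eqref{eq:cal} has $\operatorname{tr}(A\Sigma)=k\Delta\rho$, so its average entry is at least $(\rho-\theta)/(1-\theta)$. On large expanders of bounded degree, calibration with $\rho>\theta$ therefore excludes uniform decay.

\subsection{Impact of ordering}

The multiscale model depends on the ordering chosen in (G2), but \eqref{eq:main} holds for every such choice. For the original weights \eqref{eq:dagar}, calibration is a joint property of the graph and the ordering. An ordering is \emph{breadth-first from $o$} if distance from the root $o$ is non-decreasing along it. The diagonal orderings of \citet{dagar} are the breadth-first orderings from the four corners of a grid.

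A graph satisfies the \emph{quadrangle condition} if, for all vertices $o$ and $i$, any two neighbors of $i$ at distance $d_{oi}-1$ from $o$ have a common neighbor at distance $d_{oi}-2$ from $o$. We call $\G$ a \emph{semiframe} if it is bipartite, satisfies the quadrangle condition, and has no induced $6$-cycle and no induced $K_{3,3}^-$, which is $K_{3,3}$ with one edge removed. These are the hereditary modular graphs of \citet{bandelt} without an induced $K_{3,3}^-$, and the name is due to \citet{karzanov}. Our proof uses only the definition just given.

\begin{theorem}\label{th:frame}
The following are equivalent.
\begin{itemize}
\item[(a)] The model \eqref{eq:dagar} is calibrated under every breadth-first ordering.
\item[(b)] For each root $o$, it is calibrated under some breadth-first ordering from $o$.
\item[(c)] $\G$ is a semiframe.
\end{itemize}
\end{theorem}

Semiframes include complete bipartite graphs and all cube-free median graphs. The latter include trees, Cartesian products of two trees, and plane graphs whose inner faces are quadrilaterals and whose inner vertices have degree at least four \citep[see][]{bc}. Theorem \ref{th:frame} thus contains both calibration results of \citet{dagar}, and shows that a grid may be ordered from any of its vertices. It also shows that this property fails for three-dimensional grids, since a cube contains an induced $6$-cycle.

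\section{Discussion}

Constant variance and an exact neighbor correlation are compatible with a sparse Cholesky factor and exponential decay on every planar map. The DAGAR weights give calibration in closed form on semiframes. On general maps both the weights and the parent sets have to change.

Theorem \ref{th:main} is a structural result, and we have not assessed the model on data. The constants in the proof are very conservative: $c$ is small and the spacing $s$ is large. With these constants, a map of ordinary size has a single knot, and \eqref{eq:model} becomes a common factor plus a short-range field. Calibration itself uses less. It needs disjoint non-adjacent clusters, $U_1=y_h$ on and next to each $V_h$, and $m\rho(1-\gamma_{ij})\le1-\rho$ on the edges. These conditions can be checked directly for a smaller spacing. Finding the best value of $c$ for planar graphs, and a construction that also respects all symmetries of the map, remain open.

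\appendix
\section{Proofs}

Throughout, $\Sigma_{ij}=\cov(w_i,w_j)$, and the weight of a directed path is the product of the coefficients along it.

\subsection{Proof of Theorem \ref{th:fail}}

(a) Call a vertex without parents a source. Sources have independent standard normal values. At every other vertex, $b_i\to1/n_i$ and $\var(\epsilon_i)\to0$ as $\rho\to1$. Hence $w_i$ tends to a convex combination of the source values, with positive weight on exactly those sources from which $i$ can be reached. The limiting variance is one only if there is a single such source. Adjacent vertices then have the same source, so by connectedness one source reaches every vertex. It follows that all $\Sigma_{jl}$ are positive for $0<\rho<1$.

The $\Sigma_{jl}$ are rational functions of $\rho$. We assign signs $\chi_j=\pm1$ along the ordering so that neighbors have opposite signs and $\Sigma_{jl}(-\rho)=\chi_j\chi_l\Sigma_{jl}(\rho)$. Give the source the sign $+1$, and suppose signs have been assigned to all vertices before $i$. By \eqref{eq:dagar}, $\Sigma_{ii}=1$ is equivalent to
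\[
\sum_{j,l\in N(i)}\Sigma_{jl}=n_i\{1+(n_i-1)\rho^2\}.
\]
The right side is even in $\rho$. The odd part of the left side is the sum over pairs of opposite sign, and each of its terms is positive on $(0,1)$. So all parents of $i$ have the same sign. Give $i$ the opposite sign. Since $b_i$ is odd in $\rho$ and $\Sigma_{il}=b_i\sum_{j\in N(i)}\Sigma_{jl}$ for earlier $l$, the induction continues. The signs form a bipartition.

(b) Write $w_{(n,n)}=\sum_vW_v\epsilon_v$, where $W_v\ge0$ is the total weight of the directed paths from $v$ to $(n,n)$. Any vertex reached from $(n,n)$ in fewer than $n$ backward steps has two positive coordinates, and hence three parents. The paths of length $n$ therefore give $\sum_vW_v\ge\{3\rho/(1+2\rho^2)\}^n$. Every error has variance at least $(1-\rho^2)/(1+2\rho^2)$. The bound follows from the Cauchy--Schwarz inequality over the $(n+1)^2$ vertices. Finally, $3\rho>1+2\rho^2$ for $1/2<\rho<1$. \qed

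\subsection{Proof of Lemma \ref{lem:psi}}

Take the cover given by (G1) at scale $s$. For each nonempty member $X$, choose $h_X\in H$ within distance $s$ of $X$. Define
\[
f_X(i)=\Big(1-\frac{2d(i,X)}s\Big)_+,\qquad
\pi(i)=\frac{\sum_Xf_X(i)\delta_{h_X}}{\sum_Xf_X(i)},\qquad
\theta_h(i)=\min\Big\{1,\Big(2-\frac{8d_{ih}}s\Big)_+\Big\}.
\]
The denominator is at least one. Also, $\theta_h(i)>0$ only if $d_{ih}<s/4$, which holds for at most one $h\in H$. Set
\[
\psi(i)=\Big(1-\sum_h\theta_h(i)\Big)\pi(i)+\sum_h\theta_h(i)\delta_h .
\]
Property (P4) is immediate. If $f_X(i)>0$, then $d(i,h_X)\le s/2+as+s$, which gives (P1).

For (P2), let $d_{ij}\le s/8$. Any $X$ with $f_X(j)>0$ meets the ball of radius $s$ about $i$, so at most $q$ sets $X$ occur as $j$ varies. Any $h$ with $\theta_h(j)>0$ lies within $3s/8$ of $i$, so at most one such $h$ occurs.

For (P3), write $d=d_{ij}$. At most $2q$ of the $f_X$ are nonzero at $i$ or $j$, so $\sum_X|f_X(i)-f_X(j)|\le4qd/s$. In any normed space,
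\begin{equation}\label{eq:norm}
\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x\|}.
\end{equation}
Thus $|\pi(i)-\pi(j)|_1\le8qd/s$. Similarly, $\sum_h|\theta_h(i)-\theta_h(j)|\le16d/s$. This last sum enters $|\psi(i)-\psi(j)|_1$ at most twice, giving the bound $(8q+32)d/s$. \qed

\subsection{Proof of Lemma \ref{lem:field}}

Put $\phi=s^{-1}\log(1/\rho)$, so that $\lambda_t=e^{-\phi s_t}$. Every $y_h$ is a nonnegative combination of the $z_g$, so all covariances are nonnegative. Hence, for any nonnegative vector $\alpha$,
\begin{equation}\label{eq:pos}
|\alpha|_2\le\|\alpha\cdot y\|\le|\alpha|_1 .
\end{equation}
In particular, $M^{-1/2}\le\|\psi_t(i)\cdot y\|\le1$. By (P4), $U_t(h)=y_h$ for $h\in H_t$.

\medskip\noindent\emph{Step 1: increments.} We sum over scales, as in the embedding argument of \citet{assouad}. Let $\omega_t$ be the maximum of $\|y_h-y_g\|$ over $h,g\in H_t$ with $d_{hg}\le3Rs_t$.

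Suppose $d_{ij}\le Rs_t$. By (P1), every point in the support of $\psi_t(i)$ is within $3Rs_t$ of every point in the support of $\psi_t(j)$. Splitting $\psi_t(i)-\psi_t(j)$ into its positive and negative parts gives
\[
\|(\psi_t(i)-\psi_t(j))\cdot y\|\le\tfrac12|\psi_t(i)-\psi_t(j)|_1\,\omega_t .
\]
By (P3) and \eqref{eq:norm},
\begin{equation}\label{eq:lip}
\|U_t(i)-U_t(j)\|\le D\omega_td_{ij}/s_t\qquad(d_{ij}\le Rs_t).
\end{equation}
Since $\omega_1\le2$, this gives $1-\gamma_{ij}\le2D^2d^2/s^2$ for $d\le s$. For $d>s$ the same bound follows from $\gamma_{ij}\ge0$. This proves (ii).

For $h\in H_t$ we have $\|y_h-U_{t+1}(h)\|^2\le2(1-\lambda_t)\le2\phi s_t$. Combining this with \eqref{eq:lip} at level $t+1$,
\[
\omega_t\le2\sqrt{2\phi s_t}+\frac{3RD}{K}\,\omega_{t+1}=2\sqrt{2\phi s_t}+\frac{\omega_{t+1}}{2\sqrt K}.
\]
As $\omega_t=0$ for $t\ge T$, downward induction gives $\omega_t\le6\sqrt{\phi s_t}$. Therefore
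\[
\|U_t(i)-U_t(j)\|\le6D\sqrt{\phi d_{ij}}\qquad(d_{ij}\le s_t).
\]
For any $i$, choose $h\in H_t$ with $d_{ih}<s_t$. Passing through $U_t(h)=y_h$ and $U_{t+1}(h)$ gives
\[
\|U_t(i)-U_{t+1}(i)\|\le13D\sqrt{\phi s_t}.
\]
Let $t$ be the least index with $d\le s_t$. Then $\sum_{l<t}\sqrt{s_l}\le2\sqrt d$. Telescoping from level $1$ to level $t$ at both $i$ and $j$ yields $\|U_1(i)-U_1(j)\|\le58D\sqrt{\phi d}$. Thus
\begin{equation}\label{eq:vario}
1-\gamma_{ij}\le C_0\phi d,\qquad C_0=1682D^2 .
\end{equation}

\medskip\noindent\emph{Step 2: expansion over a coarse net.} Define probability vectors on $H_t$ by
\[
\mu_1^i=\psi_1(i),\qquad \mu^i_{t+1}=\sum_h\mu_t^i(h)\psi_{t+1}(h),
\]
and let $S_t^i$ be the support of $\mu_t^i$. By (P1), $S_t^i$ lies within $R(s_1+\cdots+s_t)\le2Rs_t$ of $i$. Since $2Rs_{t-1}\le s_t/8$ for $t\ge2$, (P2) gives $|S_t^i|\le M$ for all $t$. Repeated substitution in \eqref{eq:knots} gives
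\begin{equation}\label{eq:expand}
U_1(i)=\alpha_t^i\cdot y+Z_t^i,\qquad \alpha_t^i\ge\lambda_1\cdots\lambda_{t-1}\,\mu_t^i .
\end{equation}
Here $\alpha_t^i$ has support $S_t^i$, and $Z_t^i$ is a nonnegative combination of the $z_h$ with $h\in(S_1^i\cup\cdots\cup S_{t-1}^i)\setminus H_t$. The inequality holds because every normalizing denominator is at most one.

\medskip\noindent\emph{Step 3: the lower bound.} Let $t$ be the least index with $s_t\ge2Ld$. By (P3) and Step 2,
\[
|\mu_t^i-\psi_t(i)|_1\le2RL/K\le1/4,
\]
and likewise for $j$. Also $|\psi_t(i)-\psi_t(j)|_1\le1/2$. Hence $\sum_h\min\{\mu_t^i(h),\mu_t^j(h)\}\ge1/2$, and some $h$ has mass at least $1/(2M)$ under both vectors. Since $\sum_{l<t}s_l\le4Ld$, nonnegativity and \eqref{eq:expand} give
\[
\gamma_{ij}\ge\alpha_t^i(h)\alpha_t^j(h)\ge e^{-8L\phi d}/(4M^2).
\]
If $C_0\phi d\ge1/2$, the right side is at least $\exp[-\{8L+2C_0\log(4M^2)\}\phi d]$. If $C_0\phi d<1/2$, then \eqref{eq:vario} gives $\gamma_{ij}\ge e^{-2C_0\phi d}$. This proves (i).

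\medskip\noindent\emph{Step 4: the upper bounds.} Let $h,g\in H_t$ be distinct. We may name them so that $h\in H_l\setminus H_{l+1}$ and $g\in H_l$ for some $l\ge t$. Then $y_g$ does not involve $z_h$, so
\begin{equation}\label{eq:knotcov}
\cov(y_h,y_g)=\lambda_l\cov(U_{l+1}(h),y_g)\le\lambda_t .
\end{equation}
For $t=1$ this is (iii).

Now let $d\ge5Rs$, and let $t$ be the largest index with $5Rs_t\le d$. Write $\lambda=\lambda_t$, $\alpha=\alpha_t^i$ and $\alpha'=\alpha_t^j$. The balls of radius $2Rs_t$ about $i$ and $j$ are disjoint. Thus $\alpha$ and $\alpha'$ have disjoint supports, and $Z_t^i$, $Z_t^j$ and $(y_h)_{h\in H_t}$ are independent. In particular,
\[
\|\alpha\cdot y\|^2+\|Z_t^i\|^2=1 .
\]
By \eqref{eq:pos}, $|\alpha|_1\le\sqrt M|\alpha|_2\le\sqrt M$, and likewise for $\alpha'$. So \eqref{eq:knotcov} gives
\begin{equation}\label{eq:up1}
\gamma_{ij}=\cov(\alpha\cdot y,\alpha'\cdot y)\le M\lambda .
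\end{equation}

We need a second bound for $\lambda$ near one. Write $y=We$, where $e$ is the vector of independent error terms in \eqref{eq:knots}, with $e_{h_0}=z_{h_0}$. For $h\in H_t$ we have $\var(e_h)\ge1-\lambda$. The matrix $W$ is unit triangular, and $W_{hg}\ge0$ is the total weight of the paths from $g$ to $h$. The difference $y_h-W_{hg}y_g$ collects the paths that avoid $g$, so it is a nonnegative combination of errors. Hence $W_{hg}\le\cov(y_h,y_g)\le1$.

Let $W_S$ be the principal submatrix on $S=S_t^i\cup S_t^j$. It is unit triangular, has order at most $2M$, and has entries in $[0,1]$. Forward substitution bounds the absolute row and column sums of its inverse by $4^M$, so $\|W_S^{-1}\|_{\rm op}\le4^M$. Keeping only the errors indexed by $S$,
\[
\|(\alpha-\alpha')\cdot y\|^2\ge(1-\lambda)\,|W_S^T(\alpha-\alpha')|_2^2
\ge\frac{1-\lambda}{16^M}|\alpha|_2^2\ge\frac{1-\lambda}{M16^M}\|\alpha\cdot y\|^2 .
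\]
Since $2(1-\gamma_{ij})\ge\|(\alpha-\alpha')\cdot y\|^2+\|Z_t^i\|^2$, it follows that
\begin{equation}\label{eq:up2}
\gamma_{ij}\le1-c_0(1-\lambda),\qquad c_0=1/(2M16^M).
\end{equation}

If $\lambda\le M^{-2}$, then \eqref{eq:up1} gives $\gamma_{ij}\le\lambda^{1/2}$. Otherwise $1-\lambda\ge\lambda\log(1/\lambda)\ge M^{-2}\log(1/\lambda)$, and we use \eqref{eq:up2}. In both cases $\gamma_{ij}\le\lambda^{c_0/M^2}$. Finally, $\lambda=\rho^{s_t/s}$ and $s_t>d/(5RK)$. This proves (iv) for any $C\ge5RKM^2/c_0$. Take $C$ to be the largest of the constants required above. \qed

\subsection{Proof of Lemma \ref{lem:res}}

For (AR), we construct the variables in order while maintaining
\[
0\le\cov(\xi_j,\xi_l)\le2r(2pr)^{d_{jl}-1}\qquad(j\ne l).
\]
For $d_{jl}\ge2$ this implies the stated bound. Let $I+\Gamma$ be the covariance matrix of the variables indexed by $N_*(i)$. Then $\Gamma$ is nonnegative, with row sums at most $2pr\le1/4$. Put $v=(r_{ij})_{j\in N_*(i)}$ and take the coefficients $\beta=(I+\Gamma)^{-1}v$.

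We have $|\beta|_\infty\le8r/3$, so $|\Gamma\beta|_\infty\le2r/3$ and $\beta=v-\Gamma\beta$ is positive. It follows that $\beta\le v\le2r$ entrywise. Set $\beta_{ii}^2=1-\beta^Tv\ge1-4pr^2>0$. Then $\xi_i$ has variance one and the prescribed covariances with its earlier neighbors. For an earlier non-neighbor $l$, every $j\in N_*(i)$ has $d_{jl}\ge d_{il}-1\ge1$. Hence
\[
0\le\cov(\xi_i,\xi_l)\le2pr\cdot2r(2pr)^{d_{il}-2},
\]
which continues the induction.

For (MA), take $i$ in order and, within row $i$, take $j\in N_*(i)$ in order. Set
\[
\beta_{ij}=\frac{r_{ij}-\sum_{l\in N_*(i)\cap N_*(j)}\beta_{il}\beta_{jl}}{\beta_{jj}},\qquad
\beta_{ii}^2=1-\sum_{j\in N_*(i)}\beta_{ij}^2 .
\]
We claim that all off-diagonal coefficients lie in $[0,\sqrt5\,r]$. Assume this for those already computed. The sum in the numerator then lies between $0$ and $5pr^2<r$, and $\beta_{jj}^2\ge1-5pr^2\ge4/5$. Thus $0\le\beta_{ij}\le2r/\sqrt{4/5}=\sqrt5\,r$, proving the claim. The variances and edge covariances are correct by construction. For non-neighbors the covariance is $\sum_{l\in N_*(i)\cap N_*(j)}\beta_{il}\beta_{jl}$. This lies in $[0,5pr^2]$ and vanishes if $d_{ij}>2$. \qed

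\subsection{Proof of Theorem \ref{th:main}}

Take $c=1/(Cs)$, so that $c\le1/m$. The case $\rho=0$ is trivial. If $k<m$, then $cd_{ij}\le1$ for all pairs, and the equicorrelated model on a complete DAG has all the stated properties. Assume from now on that $0<\rho<1$ and $k\ge m$.

\medskip\noindent\emph{Part (a).} The variance in \eqref{eq:model} is $\nu^2+(1-\rho)(1-1/m)=1$ in a cluster and $\kappa^2+\sigma^2=1$ in $V_*$. For $i\ne j$,
\[
\Sigma_{ij}=\begin{cases}
\nu^2-(1-\rho)/m=\rho, & i,j\text{ in the same cluster},\\
\nu^2\gamma_{ij}, & i,j\text{ in different clusters},\\
\rho\gamma_{ij}, & \text{exactly one of }i,j\text{ in }V_*,\\
\kappa^2\gamma_{ij}+\sigma^2\cov(\xi_i,\xi_j), & i,j\in V_* .
\end{cases}
\]
Suppose $i\sim j$. The second case does not occur, in the third $\gamma_{ij}=1$, and in the fourth \eqref{eq:target} applies. So $\Sigma_{ij}=\rho$. Pairs in the same cluster satisfy \eqref{eq:main} because their distance is less than $2m\le1/c$. It remains to treat the last three cases with $d=d_{ij}\ge2$.

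For the lower bound, note that $\rho\le\nu^2\le1$, so $\kappa^2\ge\rho^2$. Lemma \ref{lem:field}(i) gives $\gamma_{ij}\ge\rho^{d/(8m)}\ge\rho^{d/3}$. In the second and third cases, $\Sigma_{ij}\ge\rho^{1+d/3}\ge\rho^d$. In the fourth case with $d\ge3$, $\Sigma_{ij}\ge\rho^{2+d/3}\ge\rho^d$.

In the fourth case with $d=2$, we have $1-\gamma_{ij}\le(1-\rho)/2$. For $\rho\ge1/2$ this follows from \eqref{eq:near}. For $\rho<1/2$ it follows from Lemma \ref{lem:field}(ii), since $4C/s^2\le1/4$. Hence $\gamma_{ij}\ge1-(1-1/m)(1-\rho)=\nu^2$, and $\Sigma_{ij}\ge\kappa^2\nu^2=\rho^2$.

For the upper bound, we first show that $\Sigma_{ij}\le\rho$. In the second case $\gamma_{ij}$ is the covariance of two distinct knot values, and Lemma \ref{lem:field}(iii) applies. The third case is immediate. In the fourth, $\Sigma_{ij}\le\kappa^2+\sigma^2r=\rho$. This settles $d\le1/c$.

If $d>1/c=Cs$, Lemma \ref{lem:field}(iv) gives $\gamma_{ij}\le\rho^{cd}$. The inequality of arithmetic and geometric means gives
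\[
5pr\le\frac{m\rho}{1+(m-1)\rho}\le\rho^{1/m}.
\]
So $\cov(\xi_i,\xi_j)\le(5pr)^d\le\rho^{cd}$ for $i,j\in V_*$. Since $\kappa^2+\sigma^2=1$, we get $\Sigma_{ij}\le\rho^{cd}$ in each case.

\medskip\noindent\emph{Part (b): the DAG.} List the clusters first, with their knots taken from coarse to fine, and then list $V_*$ in the order of (G2). Recall that $y_h$ is $1/\nu$ times the mean of $w$ over $V_h$.

For $h\in H_t\setminus H_{t+1}$, the vector $w_{V_h}$ equals $\nu\lambda_tU_{t+1}(h)\mathbf 1$ plus a vector independent of all earlier clusters. The latter has the positive definite covariance matrix
\[
\nu^2(1-\lambda_t^2)\mathbf 1\mathbf 1^T+(1-\rho)(I-\mathbf 1\mathbf 1^T/m).
\]
The same holds for $h_0$ with $\lambda_t$ replaced by zero. The variable $U_{t+1}(h)$ is a linear function of at most $M$ earlier clusters. Conditioning successively within $V_h$ therefore uses at most $Mm+m-1$ parents per vertex.

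For $i\in V_*$, form (AR) gives
\[
w_i=\kappa U_1(i)+\sum_{j\in N_*(i)}\beta_{ij}\{w_j-\kappa U_1(j)\}+\sigma\beta_{ii}\zeta_i .
\]
By (P2), the terms in $U_1$ involve at most $M$ clusters in total, so $i$ has at most $Mm+p$ parents. Both counts are less than $(M+1)m=8p(q+2)$. None of these parent sets depends on $\rho$.

\medskip\noindent\emph{Part (b): the coefficients.} We first compute the denominators in \eqref{eq:knots} and the $\gamma_{ij}$ on edges. Call a pair of knots, possibly equal, \emph{needed at level $t$} if both lie in $S_t^i\cup S_t^j$ for some edge $i\sim j$. By \eqref{eq:knots}, the covariance of such a pair is obtained in $O(1)$ operations from those of pairs needed at level $t+1$. Each $h\in H_t$ has $S_t^h=\{h\}$, so the denominator of $U_{t+1}(h)$ also involves only needed pairs. The pairs needed at level $1$ give the denominators of all $U_1(i)$ and the $\gamma_{ij}$ on all edges.

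There are $O(k)$ needed pairs at level $1$, since $|E|\le pk$. For $t\ge2$ and $i\sim j$, choose $g\in H_{t-1}$ with $d_{ig}<s_{t-1}$. Then $S_{t-1}^i\cup S_{t-1}^j$ lies within $(2R+2)s_{t-1}\le s_t/8$ of $g$. By (P2), at most $M^2|H_{t-1}|$ pairs are needed at level $t$.

For $t<T$, the open balls of radius $s_t/2$ about the points of $H_t$ are disjoint. Each contains at least $s_t/2$ vertices, because $\G$ is connected and has diameter at least $s_t$. Hence $|H_t|\le2k/s_t$. Summing over levels, this part of the computation takes $O(k)$ operations. The cluster coefficients then take $O(1)$ operations per knot.

The recursion for (AR) computes the whole covariance matrix of $\xi$ in $O(k^2)$ operations. If all degrees are at most $p$, color $\G$ properly with $p+1$ colors and order it by color. This ordering satisfies (G2), and every directed path in the DAG of $\xi$ has at most $p$ arcs. Each $\xi_i$ is then a combination of boundedly many $\zeta_j$. By storing these combinations, each step of the recursion takes $O(1)$ operations.

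\medskip\noindent\emph{Part (c).} The targets \eqref{eq:target} and the density of the clusters take $O(k)$ operations, as shown above. The (MA) recursion takes $O(1)$ operations per vertex. Given $w$, recover $y$ from the cluster means, then $\xi_i=\{w_i-\kappa U_1(i)\}/\sigma$, and then $\zeta$ by forward substitution. The conditional density of $w_{V_*}$ given the clusters is
\[
\prod_{i\in V_*}\frac{\exp(-\zeta_i^2/2)}{\sqrt{2\pi}\,\sigma\beta_{ii}} .
\]
Each of these steps takes $O(k)$ operations. \qed

\subsection{Proof of Theorem \ref{th:frame}}

Let $0<\rho<1$, and suppose the parents of $i$ have variance one. By \eqref{eq:dagar}, $\Sigma_{ij}=\rho$ holds for a parent $j$ if and only if
\begin{equation}\label{eq:row}
\sum_{l\in N(i)\setminus\{j\}}\Sigma_{jl}=(n_i-1)u .
\end{equation}
If this holds for every parent, then $\Sigma_{ii}=b_in_i\rho+\var(\epsilon_i)=1$.

In a bipartite graph with root $o$, call $d_{oi}$ the level of $i$. Under any breadth-first ordering from $o$, the parents of $i$ are its neighbors in the preceding level. Call two distinct parents of the same vertex \emph{mates}. We use the following observation twice.
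\begin{itemize}
\item[($*$)] Suppose mates $j,l\in N(i)$ have two common parents $x,x'$, and these have a common parent $g$. Then $\{i,x,x'\}\cup\{j,l,g\}$ induces $K_{3,3}^-$.
\end{itemize}
Clearly (a) implies (b).

\medskip\noindent\emph{(c) implies (a).} By the quadrangle condition and ($*$), any two mates have exactly one common parent. A \emph{chain} of length $\ell\ge0$ is a sequence $x_0,\ldots,x_\ell$ in which consecutive terms are mates and the common parents $g_t$ of $x_{t-1},x_t$ satisfy $g_t\ne g_{t+1}$ for $1\le t<\ell$.

Given a chain with $\ell\ge1$, choose any $g_0\in N(x_0)$ and $g_{\ell+1}\in N(x_\ell)$. Form the sequence $g_0,\ldots,g_{\ell+1}$, omitting $g_0$ if it equals $g_1$ and omitting $g_{\ell+1}$ if it equals $g_\ell$. We claim that this is again a chain. Consecutive terms $g_t,g_{t+1}$ are distinct parents of $x_t$, so they are mates. If the claim fails, three consecutive terms $g_{t-1},g_t,g_{t+1}$ have a common parent $v$. Let $i$ be a common child of $x_{t-1}$ and $x_t$. Their only common parent is $g_t$, so $g_{t-1}\not\sim x_t$ and $g_{t+1}\not\sim x_{t-1}$. Then
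\[
i,\ x_{t-1},\ g_{t-1},\ v,\ g_{t+1},\ x_t
\]
is an induced $6$-cycle, a contradiction.

We now prove, by induction on the level, that the ends of a chain of length $\ell$ have covariance $u^\ell$. The case $\ell=0$ says that variances equal one. The assertion is trivial at the root. Assume it for the preceding level. Mates there have covariance $u$, so \eqref{eq:row} holds. Each vertex of the present level therefore has variance one and covariance $\rho$ with its parents.

Take a chain of length $\ell\ge1$ in the present level. Its ends are distinct. Otherwise $\ell\ge2$, and the choice $g_0=g_{\ell+1}=g_\ell$ would give a chain of positive length with equal ends in the preceding level, contradicting the induction hypothesis and $u<1$. The errors at the two ends are thus independent, and
\begin{align*}
\Sigma_{x_0x_\ell}&=b_{x_0}b_{x_\ell}\sum_{g_0\in N(x_0)}\ \sum_{g_{\ell+1}\in N(x_\ell)}\Sigma_{g_0g_{\ell+1}}\\
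&=b_{x_0}b_{x_\ell}\,u^{\ell-1}\{1+(n_{x_0}-1)u\}\{1+(n_{x_\ell}-1)u\}=u^\ell .
\end{align*}
This completes the induction and proves (a).

\medskip\noindent\emph{(b) implies (c).} By Theorem \ref{th:fail}(a), $\G$ is bipartite. Fix a root, and write $n_{jl}=|N(j)\cap N(l)|$. Distinct vertices of level $1$ have covariance $u$. So for distinct parents $j,l$ of a vertex $i$ of level $3$,
\begin{equation}\label{eq:ratio}
\frac{\Sigma_{jl}}u=\frac{n_{jl}+(n_jn_l-n_{jl})u}{\{1+(n_j-1)u\}\{1+(n_l-1)u\}} .
\end{equation}
By \eqref{eq:row}, the average of \eqref{eq:ratio} over $l\in N(i)\setminus\{j\}$ equals one. This is an identity of rational functions, so we may let $u\to\infty$.

If $n_j=1$, the ratio is identically one when $n_{jl}=1$, and its limit lies in $(1,\infty]$ when $n_{jl}=0$. Hence $N(j)\subseteq N(l)$ for every other parent $l$. If $n_j\ge2$, the terms with $n_l=1$ equal one by what was just shown, and the others tend to zero. Hence $n_l=1$ for every other parent $l$. Thus one of $N(j)$ and $N(l)$ is always a singleton contained in the other.

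Suppose $\G$ had an induced $6$-cycle. Taking two opposite vertices as $o$ and $i$ would give parents $j,l$ of $i$ with neither of $N(j),N(l)$ contained in the other. Suppose $\G$ had an induced $K_{3,3}^-$. Taking the ends of the missing edge as $o$ and $i$ would give $n_{jl}\ge2$. In both cases $i$ has level $3$ because $\G$ is bipartite, so both are impossible.

It remains to verify the quadrangle condition. Fix any root and argue by induction on the level of $i$. For distinct $j,l\in N(i)$, the induction hypothesis and ($*$) give $n_{jl}\le1$. As $\rho\to0$ we have $\Sigma\to I$, and so
\[
\frac{\Sigma_{jl}}u=\frac{b_jb_l}{u}\sum_{x\in N(j)}\sum_{x'\in N(l)}\Sigma_{xx'}\longrightarrow n_{jl}.
\]
By \eqref{eq:row}, the average of $n_{jl}$ over $l\ne j$ is one. Therefore every $n_{jl}$ equals one, as required. \qed

\end{document}
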